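\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,framed,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{question}{Question}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\SC}{SC}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Quadratic Funding Approaches Metric Distortion 2 in Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the metric distortion problem, $n$ voters and $m$ candidates lie in an unknown metric space. A lottery over the candidates is judged by its expected distance to the voters, divided by that of the best candidate. If voters report their rankings honestly, the best achievable distortion lies between $2.1126$ and $2.1248$. The rules that come near these values can be manipulated, however, and strategyproof ranking rules cannot beat $3$. What can a single round of voting guarantee when the voters are strategic?

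We answer this question with a small modification of quadratic funding. Each voter divides one credit among the candidates. A candidate wins with probability proportional to $Y(Y+2\eps)$, where $Y$ is the sum of the square roots of the credits it receives and $\eps$ is a small \emph{seed}. For all $n$ and $m$ and all $0<\eps\le 1/(8\sqrt m)$, a pure Nash equilibrium exists, and every pure Nash equilibrium has distortion at most $2+8\eps\sqrt m$. No mechanism can guarantee less than $2$, so the optimal price of anarchy over pure equilibria is exactly $2$. This is below what any rule can obtain from honest rankings.

For fixed $m$ and $n\to\infty$, every mixed equilibrium also has distortion at most $2+o(1)$. So does every Bayes--Nash equilibrium, relative to the ex ante best candidate, when locations are private and independent and each possible location has probability bounded below.
\end{abstract}

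\section{Introduction}

A voting rule has to choose for a group on the basis of what its members are willing and able to say. The \emph{metric distortion} framework of Anshelevich, Bhardwaj, Elkind, Postl, and Skowron \cite{ABEPS18} measures what is lost as a result. Voters and candidates are points in a metric space that the rule does not see, and a voter's cost for a candidate is their distance. The distortion of a rule is the worst-case ratio between the expected total cost of its winner and the total cost of the best candidate.

\paragraph{Honest voters and the number 2.} Deterministic rules on rankings have optimal distortion $3$ \cite{ABEPS18,GHS20,KK22}. For randomized rules, a tied election between two candidates gives a lower bound of $2$, and Random Dictatorship gives an upper bound of $3$ \cite{AP17,FFG16}. Goel, Krishnaswamy, and Munagala \cite{GKM17} conjectured that the truth is $2$. This was refuted in \cite{CR22,PS21}, and the best lower bound is $2.1126$ \cite{CR22}. Charikar, Ramakrishnan, Wang, and Wu \cite{CRWW24} were the first to go below $3$, with a bound of $2.753$. Their bound has since been improved to $2.5$ \cite{Fra26,Ye26}, to $2.1361$ \cite{Sha26}, and to $2.1248$ \cite{CFHRWY26}.

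\paragraph{Strategic voters and the return of the barrier.} All of these improvements assume honest ballots, and the assumption cannot be removed by making honesty a dominant strategy. A ranking rule with finite distortion must elect a unanimous favorite. With at least three candidates, a strategyproof rule with this property is a random dictatorship \cite{Gib77,Sen11}, and the distortion of random dictatorships tends to $3$ as $n$ grows. Thus every rule that breaks the barrier of $3$ gives some voters a reason to misreport, and its guarantee says nothing about the outcome once they do.

The alternative is to let voters act strategically and to bound the distortion of every equilibrium. The worst such distortion is the \emph{price of anarchy}. It is at least $2$ for every randomized mechanism \cite{Ine26}, which leaves the following question.

\begin{question}
What is the smallest price of anarchy of a one-round election in a general metric space? Can a simple ballot attain it?
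\end{question}

In this work we show that the answer for pure Nash equilibria is $2$, and that a seeded form of quadratic funding \cite{BHW19} comes arbitrarily close to it for every number of voters and candidates (Theorem~\ref{thm:pure}). When the electorate is large compared to the number of candidates, the guarantee extends to mixed equilibria and to a class of Bayesian games with independent private locations (Theorem~\ref{thm:mixed}).

Strategic voters therefore reach a distortion that no rule can extract from honest rankings. There is no conflict with the lower bound of $2.1126$. Our ballots are not rankings, and equilibrium play reveals how voters compare lotteries. The mechanism never asks for a distance.

\subsection{Our Techniques and Voting Rule}

\paragraph{The Quadratic Lottery.} Each voter has one credit, and spending $s$ on a candidate buys that candidate $\sqrt s$ votes. Apart from the seed, a candidate wins with probability proportional to the square of its vote total. With two candidates this is the Proportional to Squares rule, which has distortion $2$ in that case \cite{AP17}. With more candidates, the square roots reward voters for spreading their credit over compromise candidates, and the squares reward candidates whose support is broad.

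Best responses have a closed form. A voter supports exactly the candidates that she prefers to the current lottery, if there are any. Her votes for each are proportional to the gain it offers her times its seeded vote total. To best respond, she needs only her own preferences and a poll of the vote totals.

\paragraph{The seed.} Under plain quadratic funding, a vote for a candidate without supporters has only a second-order effect. Two poor front-runners can then shut out a candidate whom everyone prefers, and the price of anarchy grows linearly in $n$ (Appendix~\ref{sec:lower}). The term $2\eps Y$ makes the first vote worthwhile. Any positive seed is enough, because supporters amplify one another. A candidate without votes still has probability zero, which is what allows a multiplicative guarantee.

\paragraph{A voter-by-voter inequality.} As in the biased metric framework \cite{CR22,CRWW24}, we describe a metric by the distances $x_j$ from the candidates to the optimum. We then bound each voter's excess cost up to a correction that cancels in the average over voters. This method was used for stable lotteries in \cite{CFHRWY26,Sha26}.

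The correction we use compares two things that a voter's ballot does: it raises the probability of the optimal candidate, and it changes the expected distance from the winner to that candidate. The corrections cancel because the voters' shares in each candidate's vote total add up to one. The main step is to show that a single exchange rate between the correction and the excess cost works for all voters at once. Lemma~\ref{lem:key} identifies this rate as a truncated second moment of $x$. The lemma holds with equality in the tied two-candidate election, and its proof is elementary.

\subsection{Further Related Work}

Quadratic funding is due to Buterin, Hitzig, and Weyl \cite{BHW19}, and Pasquini \cite{Pas22} studies a version that divides a fixed pool. Buying influence at quadratic cost goes back to Hylland and Zeckhauser \cite{HZ79} and underlies quadratic voting \cite{LW14}. Monroe and Waggoner \cite{MW24} bound the price of anarchy of a quadratic transfers mechanism. The welfare guarantees in \cite{BHW19,LW14,MW24} rely on money, which puts different voters' utilities on a common scale. Here there is no money, and the metric is the only link between the scales of different voters. Fixed-budget quadratic voting, with the highest total winning, is studied in \cite{GFGW24}.

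In metric spaces, Feldman, Fiat, and Golomb \cite{FFG16} study truthful mechanisms and obtain the ratio $2$ on the line. The closest work on equilibria that we know of is \cite{Ine26}, which proves the lower bound of $2$ on the price of anarchy. Gruszecki and Anshelevich \cite{GA26} study equilibria of facility location when only some agents can lie.

\section{Preliminaries and Notation}

\paragraph{Elections and social cost.} A set $V$ of $n$ voters and a set $C$ of $m\ge2$ candidates lie in a pseudometric space with distance $d$. A \emph{lottery} is a probability distribution $p$ on $C$. For a function $f$ on $C$ we write $f(j)$ or $f_j$ for its values, and
\[
f(p)=\sum_j p_jf(j),\qquad \ip{f}{f'}_p=\sum_jp_jf(j)f'(j),\qquad \|f\|_p=\sqrt{\ip ff_p}.
\]
We use $|\cdot|$ for the Euclidean norm and $f^+$ for $\max(f,0)$. Products of functions and inequalities between them are pointwise. The \emph{social cost} of candidate $j$ is $\SC(j)=\frac1n\sum_v d(v,j)$, and $i^*$ denotes a candidate that minimizes it. A lottery $p$ has \emph{distortion at most $\lambda$} if $\SC(p)\le\lambda\SC(i^*)$.

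\paragraph{Mechanisms and equilibria.} A \emph{mechanism} gives each voter a set of ballots and maps each profile of ballots to a lottery. It has no access to $d$. Ballots are cast simultaneously, and each voter minimizes her expected distance to the winner. A profile is a \emph{pure equilibrium} if no voter can lower this cost by changing her ballot. The \emph{pure price of anarchy} of a mechanism is the supremum of the distortion over all metrics and all pure equilibria. We consider it only for mechanisms that have a pure equilibrium in every metric.

\paragraph{Distances to the optimum.} Let
\[
x_j=d(j,i^*),\qquad \delta_v(j)=d(v,j)-d(v,i^*),\qquad r_v=2d(v,i^*).
\]
The triangle inequality gives
\begin{equation}\label{eq:sandwich}
\delta_v(i^*)=0,\qquad x-r_v\le\delta_v\le x,\qquad -x\le\delta_v .
\end{equation}
Following \cite{CRWW24}, we write $L=\SC(p)-\SC(i^*)$ and $R=2\SC(i^*)$. These are the averages over voters of $\delta_v(p)$ and $r_v$. The lottery $p$ has distortion at most $2$ exactly when $2L-R\le0$.

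\section{A Voter-by-Voter Inequality}\label{sec:key}

This section concerns a single voter and involves no game. Fix a lottery $p$, a candidate $i^*$, and a nonnegative function $x$ on $C$, scaled so that $x(p)=1$. Put
\[
h=\min(x,1)\qquad\text{and}\qquad H=\|h\|_p>0 .
\]
The number $H$ will be the exchange rate. It is important that it does not depend on the voter.

\begin{definition}
A pair $(\delta,r)$, with $\delta$ a function on $C$ and $r\ge0$, is \emph{admissible} if $\delta(i^*)=0$ and $x-r\le\delta\le x$. For such a pair, define
\[
\gamma=\delta(p),\qquad g=\gamma-\delta,\qquad M=\gamma+r,\qquad N=2\gamma-r=3\gamma-M .
\]
\end{definition}

Here $g(j)$ is the voter's \emph{gain} from replacing the lottery by candidate $j$. Thus $g(p)=0$ and $g(i^*)=\gamma$. Averaged over the voters, $N$ equals $2L-R$ and $M$ equals $L+R$. We first observe that a voter gains only from candidates that are not too far from $i^*$.

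\begin{proposition}\label{prop:reach}
The function $w=x+g$ takes values in $[\gamma,M]$ and satisfies $w(p)=1$. In particular, $\gamma\le1\le M$. Moreover, $x_j\le Mh_j$ whenever $g(j)\ge0$.
\end{proposition}

\begin{proof}
We have $w=\gamma+(x-\delta)$ with $0\le x-\delta\le r$, and $w(p)=x(p)+g(p)=1$. If $g(j)\ge0$, then $x_j\le w_j\le M$, which gives the last statement when $h_j=1$. When $h_j=x_j$, it follows from $M\ge1$.
\end{proof}

\begin{lemma}\label{lem:key}
Every admissible pair satisfies
\[
N\cdot H\,\|g^+\|_p\;\le\; g^+(i^*)-\ip{x}{g^+}_p .
\]
\end{lemma}

\begin{proof}
Write $P=H\|g^+\|_p$ and $Q=\ip x{g^+}_p$. We need to show that $Q+NP\le\gamma^+$. Proposition~\ref{prop:reach} and Cauchy--Schwarz give
\begin{equation}\label{eq:QMP}
Q\le M\ip h{g^+}_p\le MP .
\end{equation}
Since $w=x+g$, we also have the pointwise bounds
\begin{equation}\label{eq:pointwise}
xg^+\le \frac{w^2}{4}\qquad\text{and}\qquad h^2+(g^+)^2+2xg^+\le\max(w,1)^2 .
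\end{equation}
For the second bound, use $h\le x$ where $g\ge0$, and use $h\le1$ elsewhere.

\medskip\noindent\emph{Case 1: $N\le0$.} By \eqref{eq:QMP},
\[
Q+NP\le Q+\frac{NQ}{M}=\frac{3\gamma Q}{M}.
\]
If $\gamma\le0$, this is at most $0$. If $\gamma>0$, then $0<w\le M$ and $w(p)=1$, so $Q\le\|w\|_p^2/4\le M/4$. The right side is then at most $3\gamma/4$.

\medskip
In the remaining cases $N>0$, so $\gamma>0$. Let $S=\|\max(w,1)\|_p^2$. From \eqref{eq:pointwise} and $2P\le H^2+\|g^+\|_p^2$ we get
\begin{equation}\label{eq:S1}
Q\le \frac S4\qquad\text{and}\qquad P+Q\le \frac S2 .
\end{equation}
Under $p$, the function $w$ has mean $1$ and lies in an interval of length $r$, so its standard deviation is at most $r/2$. The mean of $(w-1)^+$ is half the mean of $|w-1|$, and is therefore at most $r/4$. Since $\max(w,1)^2\le1+(M+1)(w-1)^+$, it follows that
\begin{equation}\label{eq:S2}
S\le1+\frac{(M+1)r}{4}.
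\end{equation}
Note also that $M+N=3\gamma\le3$.

\medskip\noindent\emph{Case 2: $N\ge1$.} The positive numbers $N$ and $M+1$ sum to at most $4$, so their product is at most $4$. By \eqref{eq:S1} and \eqref{eq:S2},
\[
Q+NP\le N(P+Q)\le\frac N2+\frac r2\cdot\frac{N(M+1)}4\le\frac{N+r}2=\gamma .
\]

\noindent\emph{Case 3: $0<N<1$.} By \eqref{eq:S1},
\[
Q+NP=N(P+Q)+(1-N)Q\le\frac{(1+N)S}{4}.
\]
Apply \eqref{eq:S2}, and substitute $3r=2M-N$ and $3\gamma=M+N$. It then suffices to prove
\[
(1+N)\bigl(12+(M+1)(2M-N)\bigr)\le16(M+N)\qquad\text{for }1\le M\le3-N .
\]
The left side is convex in $M$ and the right side is affine, so we only need to check the endpoints. At $M=1$ the inequality reads $(1+N)(16-2N)\le16(1+N)$. At $M=3-N$ the right side is $48$, and the left side is
\[
18(1+N)(2-N)+3N^2(1+N)\le 18\cdot\tfrac94+6<48 .\qedhere
\]
\end{proof}

A voter who is indifferent among all candidates in the support may vote for them in any way she likes. The next lemma covers her.

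\begin{lemma}\label{lem:flat}
Suppose that an admissible pair has $\gamma\le0$, and that $g=0$ on the support of $p$. Then every nonnegative function $f$ satisfies $N\cdot H\,\|f\|_p\le-\ip xf_p$.
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:reach}, $x\le Mh$ on the support of $p$, so $\ip xf_p\le MH\|f\|_p$. Also $N=3\gamma-M\le-M$.
\end{proof}

\section{The Quadratic Lottery}\label{sec:pure}

We now define the mechanism. It is convenient to record a ballot by its votes, which are the square roots of the credits spent.

\begin{framed}
\begin{center}\textbf{The Quadratic Lottery with seed $\eps$}\end{center}
\begin{itemize}
\item Each voter $v$ submits votes $y_{vj}\ge0$ for $j\in C$, with $\sum_jy_{vj}^2=1$.
\item Candidate $j$ has vote total $Y_j=\sum_vy_{vj}$ and weight $W_j=Y_j(Y_j+2\eps)$.
\item Elect $j$ with probability $p_j=W_j/T$, where $T=\sum_kW_k$.
\end{itemize}
\end{framed}

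We write $Z_j=Y_j+\eps$ for the seeded total, so that $W_j=Z_j^2-\eps^2$. Every ballot contains at least one vote in total, so $T\ge|Y|^2\ge n^2/m$. Our main result is the following.

\begin{theorem}\label{thm:pure}
Let $0<\eps\le1/(8\sqrt m)$. For every number of voters and every metric, the Quadratic Lottery with seed $\eps$ has a pure equilibrium, and every pure equilibrium has distortion at most $2+8\eps\sqrt m$.
\end{theorem}

\subsection{Best Responses}

Given a profile with outcome $p$, let $g_v=\delta_v(p)-\delta_v$ be the gain function of voter $v$. Call $v$ \emph{satisfied} if $g_v\le0$. This means that $p$ is supported on her closest candidates.

\begin{lemma}\label{lem:br}
Let $\eps>0$. Voter $v$ is playing a best response if and only if she is satisfied or $y_v=Zg_v^+/|Zg_v^+|$. A pure equilibrium exists.
\end{lemma}

\begin{proof}
Fix the other ballots, and let $A_j>0$ be $\eps$ plus the other voters' votes for $j$. If $v$ switches to a ballot $y$, her cost decreases by a positive multiple of
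\[
\Phi(y)=\sum_jg_v(j)\bigl((y_j+A_j)^2-\eps^2\bigr).
\]
We have $\Phi(y_v)=0$. So $y_v$ is a best response exactly when it maximizes $\Phi$. This is always the case if $v$ is satisfied.

Otherwise the set $J=\{j:g_v(j)>0\}$ is nonempty. Moving credit from outside $J$ into $J$ strictly increases $\Phi$, so a maximizer is supported on $J$. In terms of the credits $s_j=y_j^2$, we have $(y_j+A_j)^2=s_j+2A_j\sqrt{s_j}+A_j^2$. This is strictly concave in $s_j$ and has infinite slope at $0$. Hence the maximizer is unique. It is the ballot with support $J$ for which the marginal value $g_v(j)(y_j+A_j)/y_j$ is the same for all $j\in J$. For $y=y_v$, this condition says that $y_v$ is proportional to $Zg_v^+$.

For existence, regard a strategy as a vector of credits in the simplex. Costs are continuous, so the best-response correspondence has nonempty values and a closed graph. We check that its values are convex. Two best responses to the same ballots have the same cost, and thus the same gain function. If this function has a positive entry, both maximize the same $\Phi$, so they are equal. If it does not, then both of them and all other ballots are supported on the closest candidates of $v$. Every convex combination of the two is then a best response as well. Kakutani's theorem now gives a pure equilibrium.
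\end{proof}

\subsection{The Distortion of Pure Equilibria}

The idea is to apply Section~\ref{sec:key} to each voter's \emph{share} $y_{vj}/Z_j$ of each candidate's total. Without the seed, the shares of any supported candidate would sum to one, and all voters' share functions would have the same norm. Summing Lemma~\ref{lem:key} over the voters would then give $2L-R\le0$. The proof below tracks the two errors that the seed introduces.

\begin{proof}[Proof of Theorem~\ref{thm:pure}]
Existence follows from Lemma~\ref{lem:br}. Fix a pure equilibrium with outcome $p$, and let $\eta=\eps\sqrt m\le\frac18$. If $x(p)=0$, then $L\le0$ by \eqref{eq:sandwich} and we are done. Otherwise, scale the metric so that $x(p)=1$. Each pair $(\delta_v,r_v)$ is admissible, and we use the notation of Section~\ref{sec:key} with a subscript $v$.

Let $f_v(j)=y_{vj}/Z_j$. If $v$ is not satisfied, then $f_v$ is a positive multiple of $g_v^+$ by Lemma~\ref{lem:br}, and Lemma~\ref{lem:key} applies. If $v$ is satisfied, then Lemma~\ref{lem:flat} applies. In both cases,
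\[
N_vH\|f_v\|_p\le f_v(i^*)-\ip x{f_v}_p .
\]
Since $\sum_vf_v(j)=1-\eps/Z_j$, summing over the voters gives
\begin{equation}\label{eq:sum}
H\sum_vN_v\|f_v\|_p\le1-\sum_jp_jx_j\Bigl(1-\frac\eps{Z_j}\Bigr)=\eps\sum_j\frac{p_jx_j}{Z_j}\le\frac{2\eps}T\sum_jx_jY_j .
\end{equation}
The last step uses $W_j\le2Y_jZ_j$.

We first bound the right side. If $y_{vj}>0$, then $g_v(j)\ge0$, whether or not $v$ is satisfied. Proposition~\ref{prop:reach} then gives $x_j\le M_vh_j$. Also $y_{vj}\le Y_j\le\sqrt{Tp_j}$. By Cauchy--Schwarz,
\[
\sum_jx_jy_{vj}\le M_v\sqrt T\sum_jh_j\sqrt{p_j}\le M_vH\sqrt{mT}.
\]
Put $\theta_v=\sqrt T\,\|f_v\|_p$. Substituting into \eqref{eq:sum}, we obtain
\[
\sum_v\theta_vN_v\le2\eta\sum_vM_v .
\]

Next we show that each $\theta_v$ is close to $1$. Since $0\le y_{vj}\le Z_j$,
\[
\theta_v^2=\sum_j\frac{(Z_j^2-\eps^2)\,y_{vj}^2}{Z_j^2}=1-\eps^2\sum_j\Bigl(\frac{y_{vj}}{Z_j}\Bigr)^2\in[1-\eta^2,1].
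\]
Thus $1-\eta^2\le\theta_v\le1$. As $N_v\le2M_v$ and $M_v>0$, this implies $\theta_vN_v\ge N_v-2\eta^2M_v$. Averaging over the voters, we conclude that
\[
2L-R\le(2\eta+2\eta^2)(L+R)\le4\eta(L+R).
\]
Therefore $L\le\frac{1+4\eta}{2-4\eta}R$, and
\[
\SC(p)=\SC(i^*)+L\le\Bigl(2+\frac{6\eta}{1-2\eta}\Bigr)\SC(i^*)\le(2+8\eta)\SC(i^*).\qedhere
\]
\end{proof}

Letting the seed tend to zero has two consequences.

\begin{corollary}
For every $m\ge2$ and every even $n$, the infimum of the pure price of anarchy over all mechanisms is exactly $2$. Moreover, for every $n$ and every metric, the Quadratic Lottery with seed $0$ has a pure equilibrium of distortion at most $2$.
\end{corollary}

\begin{proof}
The first statement combines Theorem~\ref{thm:pure} with Proposition~\ref{prop:lb} in the appendix. For the second, take a convergent sequence of equilibria with $\eps\to0$. The outcome is jointly continuous in the ballots and the seed, so the limit is an equilibrium for seed $0$. Its distortion is at most $2$.
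\end{proof}

\section{Mixed Strategies and Private Locations}\label{sec:mixed}

We now allow voters to randomize and to be uncertain about one another. The candidates are fixed points of the metric space. Each voter's location is drawn independently from her own finite distribution, in which every possible location has probability at least $\kappa$. The distributions are common knowledge among the voters, and each voter sees only her own location.

A strategy assigns a distribution over ballots to each location. In a \emph{Bayes--Nash equilibrium}, every ballot in the support of this distribution minimizes the voter's expected cost at that location. The case $\kappa=1$ gives the mixed Nash equilibria of the game in Section~\ref{sec:pure}. Equilibria exist by Glicksberg's theorem, since there are finitely many locations, ballot sets are compact, and costs are continuous.

\begin{theorem}\label{thm:mixed}
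For all $m$, $\kappa>0$, and $\alpha>0$, there is an $n_0$ with the following property. If $n\ge n_0$ and $0<\eps\le1$, then in every metric, every Bayes--Nash equilibrium of the Quadratic Lottery with seed $\eps$ satisfies
\[
\E[\SC(p)]\le(2+\alpha)\min_{i\in C}\E[\SC(i)].
\]
\end{theorem}

In a large electorate the vote totals concentrate, so voters act nearly as they would in a pure equilibrium. Two points need care. The bound is multiplicative, so even a small probability on a very distant candidate could matter. Also, the optimal candidate may receive so few votes that its total does not concentrate.

\begin{proof}
Suppose that the statement fails along a sequence of instances and equilibria with $n\to\infty$. We pass to subsequences freely. In particular, we may assume that the same candidate $i^*$ always minimizes $\E[\SC(i)]$. In this proof, let
\[
L=\E[\SC(p)-\SC(i^*)],\qquad R=2\,\E[\SC(i^*)],\qquad \xi=\E[x(p)].
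\]
Our assumption says that $2L>(1+\alpha)R$. By \eqref{eq:sandwich}, $\xi-R\le L\le\xi$. Hence $\xi>0$, and we may scale each instance so that $R+\xi=1$. Then $2L-R$ is at least $\alpha R$ and at least $2-5R$, so it is bounded away from $0$. We will obtain a contradiction by showing that $\limsup(2L-R)\le0$ along a subsequence.

A \emph{state} of a voter is a location together with a ballot in the support of her strategy there. When a state $s$ is fixed, we write $\delta$, $r$, and $y$ for its data, and $\E_s$ for the expectation over the other voters. The symbol $\E'$ stands for any expectation in which the states of at most two voters are fixed. The letter $K$ denotes a constant that depends only on $m$ and $\kappa$ and may change between occurrences. We have
\begin{equation}\label{eq:crude}
n^2/m\le T\le Kn^2\qquad\text{and}\qquad r\le nR/\kappa\le n/\kappa .
\end{equation}
For a state $s$ of voter $v$ and any bounded function $F$ of all the states, expanding $Z_j$ gives
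\[
\E_s[Z_jF]=(\eps+y_j)\,\E_s[F]+\sum_{u\ne v}\E_s\bigl[y_{uj}\,\E_s[F\mid\text{state of }u]\bigr].
\]
It follows that
\begin{equation}\label{eq:avg}
\E_s[Z_jF]\,/\,\E_s[Z_j]\quad\text{is a weighted average of values of the form }\E'[F].
\end{equation}

Define $G_j=\E_s\bigl[Z_j(\delta(p)-\delta(j))/T\bigr]$. The derivative of the voter's expected cost with respect to $y_j$ is $-2G_j$. The first claim replaces Lemma~\ref{lem:br}.

\begin{claim}\label{cl:foc}
In every state, $y_j>0$ implies $G_j\ge0$. If $G^+\ne0$, then $y=G^+/|G^+|$.
\end{claim}

\begin{proof}
The first-order conditions give a number $\nu$ such that $G_j=\nu y_j$ when $y_j>0$, and $G_j\le0$ when $y_j=0$. Let $k$ be a closest candidate to the voter. Then $\delta(p)\ge\delta(k)$ always, so $G_k\ge0$. If $G_k>0$, then $y_k>0$ and $\nu>0$, and both statements follow. If $G_k=0$, then $\delta(p)=\delta(k)$ almost surely, because $Z_k>0$. In this case $y$ is supported on closest candidates, $G$ vanishes on those candidates, and $G$ is negative elsewhere.
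\end{proof}

The second claim limits the support for distant candidates. Call $j$ \emph{active} if $y_j>0$ in some state. Inactive candidates are never elected. Let $X$ be the largest $x_j$ over active $j$. Fixing two states changes $Y_j$ by at most $2$, so \eqref{eq:crude} gives
\begin{equation}\label{eq:pj}
\E'[p_j]\le\frac{K(\E[Y_j^2]+1)}{n^2}\qquad\text{and}\qquad \E[p_j]\ge\frac{\E[Y_j^2]}{Kn^2}.
\end{equation}

\begin{claim}\label{cl:far}
For large $n$, we have $X\le Kn$, and in every state $y_j>0$ implies $x_j\le r+K$.
\end{claim}

\begin{proof}
Multiply \eqref{eq:pj} by $x_j$ and sum over active $j$. Since $\xi\le1$, this gives $\E'[x(p)]\le K(1+X/n^2)$. If $y_j>0$, then $G_j\ge0$, and \eqref{eq:sandwich} yields
\[
(x_j-r)\,\E_s[Z_j/T]\le\E_s[Z_j\,x(p)/T].
\]
By \eqref{eq:crude} and \eqref{eq:avg}, it follows that $x_j\le r+K(1+X/n^2)$. Choosing $j$ with $x_j=X$ and using $r\le n/\kappa$, we get $X\le Kn$ for large $n$. Substituting this back gives the second statement.
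\end{proof}

Write $\bar Y=\E[Y]$. Pass to a subsequence along which each $x_j$ converges in $[0,\infty]$ and $\bar Y/n$ converges. Since $\sum_j\bar Y_j\ge n$, the limit of $\bar Y/n$ has the form $\mu\sqrt\pi$, where $\mu>0$ and $\pi$ is a lottery. Call $j$ \emph{far} if $x_j\to\infty$, and \emph{near} otherwise. The candidate $i^*$ is near.

\begin{claim}\label{cl:limit}
The lottery $\pi$ is supported on near candidates. Uniformly over all locations and all $\E'$, we have $\E'|\delta(p)-\delta(\pi)|\to0$. Uniformly over all states, every near $j$ satisfies
\begin{equation}\label{eq:G}
n^2\mu^2G_j=\E_s[Z_j]\cdot\bigl(\delta(\pi)-\delta(j)+o(1)\bigr).
\end{equation}
\end{claim}

\begin{proof}
Let $j$ be far. By Claim~\ref{cl:far}, for large $n$ only states with $r\ge x_j/2$ vote for $j$. Markov's inequality gives $\bar Y_j\le2n/x_j$, so $\pi_j=0$. Since $Y_j$ is a sum of independent variables in $[0,1]$, we have $\E[Y_j^2]\le\bar Y_j^2+\bar Y_j$. If $j$ is active, \eqref{eq:pj} then gives
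\[
\E'[x_jp_j]\le K\Bigl(\frac1{x_j}+\frac1n+\frac X{n^2}\Bigr)\to0 .
\]
If $j$ is inactive, the left side is $0$.

Independence also gives $\E'|Y-\bar Y|^2\le Kn$. Hence $p\to\pi$ and $T/n^2\to\mu^2$ in probability, uniformly over $\E'$. By \eqref{eq:sandwich},
\[
|\delta(p)-\delta(\pi)|\le\sum_{j\text{ near}}x_j|p_j-\pi_j|+\sum_{j\text{ far}}x_jp_j ,
\]
and the second statement follows. Finally, let $j$ be near and put $F=n^2(\delta(p)-\delta(j))/T$. Both $n^2/T$ and $\delta(\pi)-\delta(j)$ are bounded, so
\[
\E'[F]=\frac{\delta(\pi)-\delta(j)}{\mu^2}+o(1).
\]
Now \eqref{eq:avg} gives \eqref{eq:G}.
\end{proof}

We next pass to a limiting electorate. In each instance, choose a uniformly random voter $v$ and draw her state. Let $\tau=\E[y_{vi^*}\mid v]/(\bar Y_{i^*}+\eps)$, which lies in $[0,1]$ and has mean at most $1/n$. The ballot $y$ and the restriction of $\delta$ to near candidates are bounded, and $r$ has mean $R\le1$. So these variables are tight. By Skorokhod's representation theorem, along a subsequence we may couple the choices so that they converge almost surely, with $\tau\to0$.

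From now on we restrict attention to near candidates, and $x,\delta,r,y$ denote the limits. Let $\gamma=\delta(\pi)$, $g=\gamma-\delta$, and $\sigma=\|g^+\|_\pi$. Claim~\ref{cl:limit}, bounded convergence, and Fatou's lemma give
\begin{equation}\label{eq:limits}
L\to\E[\gamma],\qquad \liminf R\ge\E[r],\qquad \E[y]=\mu\sqrt\pi .
\end{equation}
In particular, $y$ is almost surely supported on the support of $\pi$. On that support, define $f=y/\sqrt\pi$. Then $\|f\|_\pi=1$, and $\E[f(j)]=\mu$ for each $j$.

\begin{claim}\label{cl:market}
Almost surely, if $\sigma>0$ then $f=g^+/\sigma$ on the support of $\pi$. Moreover, $\E[\gamma^+/\sigma]\le\mu$, with the conventions $0/0=0$ and $a/0=\infty$ for $a>0$.
\end{claim}

\begin{proof}
Fix a convergent sample path. Along it $r$ is bounded, so Claims~\ref{cl:foc} and~\ref{cl:far} show that eventually $G_j\le0$ for all far $j$. For near $j$ we have $\E_s[Z_j]/n\to\mu\sqrt{\pi_j}$, so \eqref{eq:G} gives $n\mu G_j^+\to\sqrt{\pi_j}\,g^+(j)$. Therefore $n\mu|G^+|\to\sigma$, and the first statement follows from Claim~\ref{cl:foc}.

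For the second, let $\Lambda=ny_{vi^*}/\E_s[Z_{i^*}]$ in each instance. If the limit $\gamma$ is positive, then eventually $G_{i^*}>0$ by \eqref{eq:G}. In that case Claim~\ref{cl:foc} and \eqref{eq:G} give
\[
\Lambda=\frac{nG_{i^*}}{\E_s[Z_{i^*}]\,|G^+|}=\frac{\gamma+o(1)}{\mu\cdot n\mu|G^+|}\longrightarrow\frac{\gamma}{\mu\sigma}.
\]
On the other hand, $\E_s[Z_{i^*}]\ge(1-\tau)(\bar Y_{i^*}+\eps)$. Hence
\[
\E[(1-\tau)\Lambda]\le\frac{\bar Y_{i^*}}{\bar Y_{i^*}+\eps}\le1 ,
\]
and Fatou's lemma completes the proof.
\end{proof}

It remains to apply Section~\ref{sec:key} to the lottery $\pi$. If $x(\pi)=0$, then $\gamma\le0$, so $\E[2\gamma-r]\le0$. Otherwise, rescale the limit so that $x(\pi)=1$; this does not affect the sign of $\E[2\gamma-r]$. The pair $(\delta,r)$ is admissible. When $\sigma>0$, we use Lemma~\ref{lem:key}. When $\sigma=0$, the function $g$ is nonpositive on the support of $\pi$ and has mean zero, so it vanishes there. In this case $\gamma\le0$ almost surely by Claim~\ref{cl:market}, and we use Lemma~\ref{lem:flat}. In both cases,
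\[
H\,(2\gamma-r)\le\frac{\gamma^+}{\sigma}-\ip xf_\pi .
\]
The expectation of the right side is at most $\mu-\mu=0$. Thus $\E[2\gamma-r]\le0$, and \eqref{eq:limits} gives $\limsup(2L-R)\le0$. This is the desired contradiction.
\end{proof}

\section{Discussion}

We have shown that one round of seeded quadratic funding has pure price of anarchy arbitrarily close to the optimal value $2$. The result does not narrow the interval $[2.1126,2.1248]$ for honest rankings. It shows that the excess over $2$ in that problem is not forced by the voters' self-interest or by the absence of money. Several questions remain.

\begin{itemize}
\item Theorem~\ref{thm:mixed} needs $n$ to be large relative to $m$, and its proof gives no rate. Does the bound of Theorem~\ref{thm:pure} hold for all mixed equilibria, for every $n$ and $m$?
\item Our proofs use exact best responses and independence across voters. They do not cover approximate equilibria, correlated equilibria, or no-regret play. Can a comparably simple ballot approach $2$ under these weaker assumptions?
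\item Lemma~\ref{lem:br} suggests a natural process in which voters repeatedly respond to a poll. We do not know whether it converges, or whether its time average has distortion close to $2$.
\end{itemize}

\begin{thebibliography}{99}\small

\bibitem[ABE+18]{ABEPS18} E.~Anshelevich, O.~Bhardwaj, E.~Elkind, J.~Postl, and P.~Skowron. Approximating optimal social choice under metric preferences. \emph{Artificial Intelligence}, 264, 2018.

\bibitem[AP17]{AP17} E.~Anshelevich and J.~Postl. Randomized social choice functions under metric preferences. \emph{JAIR}, 58, 2017.

\bibitem[BHW19]{BHW19} V.~Buterin, Z.~Hitzig, and E.~G. Weyl. A flexible design for funding public goods. \emph{Management Science}, 65(11), 2019.

\bibitem[CFH+26]{CFHRWY26} Z.~Cai, F.~Frank, J.~Hastings, P.~Ramakrishnan, K.~Wang, and Q.~Ye. Stable voting rules on the edge of optimal metric distortion. arXiv:2609.08259, 2026.

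\bibitem[CR22]{CR22} M.~Charikar and P.~Ramakrishnan. Metric distortion bounds for randomized social choice. In \emph{SODA}, 2022.

\bibitem[CRWW24]{CRWW24} M.~Charikar, P.~Ramakrishnan, K.~Wang, and H.~Wu. Breaking the metric voting distortion barrier. In \emph{SODA}, 2024. arXiv:2306.17838.

\bibitem[FFG16]{FFG16} M.~Feldman, A.~Fiat, and I.~Golomb. On voting and facility location. In \emph{EC}, 2016.

\bibitem[Fra26]{Fra26} F.~Frank. An improved bound for the randomized metric distortion problem. arXiv:2608.17863, 2026.

\bibitem[GA26]{GA26} Y.~Gruszecki and E.~Anshelevich. Strategic facility location with limited liars. arXiv:2604.16829, 2026.

\bibitem[GFGW24]{GFGW24} L.~Georgescu, J.~Fox, A.~Gautier, and M.~Wooldridge. Fixed-budget and multiple-issue quadratic voting. arXiv:2409.06614, 2024.

\bibitem[GHS20]{GHS20} V.~Gkatzelis, D.~Halpern, and N.~Shah. Resolving the optimal metric distortion conjecture. In \emph{FOCS}, 2020.

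\bibitem[Gib77]{Gib77} A.~Gibbard. Manipulation of schemes that mix voting with chance. \emph{Econometrica}, 45(3), 1977.

\bibitem[GKM17]{GKM17} A.~Goel, A.~K. Krishnaswamy, and K.~Munagala. Metric distortion of social choice rules: Lower bounds and fairness properties. In \emph{EC}, 2017.

\bibitem[HZ79]{HZ79} A.~Hylland and R.~Zeckhauser. A mechanism for selecting public goods when preferences must be elicited. Discussion paper, Kennedy School of Government, 1979.

\bibitem[Ine26]{Ine26} Inefficiency of voting mechanisms in a metric space. arXiv:2612.38211, 2026.

\bibitem[KK22]{KK22} F.~E. Kizilkaya and D.~Kempe. Plurality Veto: A simple voting rule achieving optimal metric distortion. In \emph{IJCAI}, 2022.

\bibitem[LW14]{LW14} S.~P. Lalley and E.~G. Weyl. Nash equilibria for quadratic voting. arXiv:1409.0264, 2014.

\bibitem[MW24]{MW24} M.~Monroe and B.~Waggoner. Public projects with preferences and predictions. arXiv:2403.01042, 2024.

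\bibitem[Pas22]{Pas22} R.~Pasquini. Optimal allocation of limited funds in quadratic funding. arXiv:2207.14775, 2022.

\bibitem[PS21]{PS21} H.~Pulyassary and C.~Swamy. On the randomized metric distortion conjecture. Preprint, 2021.

\bibitem[Sen11]{Sen11} A.~Sen. The Gibbard random dictatorship theorem: A generalization and a new proof. \emph{SERIEs}, 2, 2011.

\bibitem[Sha26]{Sha26} N.~Shah. Draw, then draw: The metric distortion of random-size stable lotteries. arXiv:2608.29308, 2026.

\bibitem[Ye26]{Ye26} Q.~Ye. Half veto, half maximal lottery, five-halves distortion. arXiv:2608.21202, 2026.

\end{thebibliography}

\appendix

\section{Lower Bounds}\label{sec:lower}

We first show that the constant $2$ cannot be improved. This bound is known \cite[Corollary~1]{Ine26}, and the instance is the standard one from \cite{AP17,FFG16}. We include the argument so that it applies to our exact definitions.

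\begin{proposition}\label{prop:lb}
Let $m\ge2$ and let $n$ be even. Every mechanism that always has a pure equilibrium has pure price of anarchy at least $2$.
\end{proposition}

\begin{proof}
On the real line, place one candidate at $0$ and all the others at $2$. Split the voters into equal groups $V_1$ and $V_2$, and fix $0<t<1$. In the first metric, $V_1$ is at $0$ and $V_2$ is at $1+t$. In the second, $V_1$ is at $1-t$ and $V_2$ is at $2$.

In both metrics, the voters of $V_1$ want to maximize the probability that the winner is at $0$, and those of $V_2$ want to minimize it. The two games therefore have the same equilibria. Fix one of them. In each metric, one of the two locations has social cost $(1+t)/2$ and the other has social cost $(3-t)/2$, and the roles are exchanged between the metrics. In one of the metrics the worse location has probability at least $\frac12$, so the expected social cost is at least $1$. The distortion is then at least $2/(1+t)$. Now let $t\to0$.
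\end{proof}

The next proposition shows that the seed cannot be dropped from Theorem~\ref{thm:pure}.

\begin{proposition}
For every even $n\ge6$, the Quadratic Lottery with seed $0$ has a pure equilibrium of distortion $(n-1)/2$ in an election with three candidates on the line.
\end{proposition}

\begin{proof}
Place candidates $a$, $i^*$, and $b$ at $-1$, $0$, and $1$. Let $t=2/(n-1)$. Half of the voters are at $-t$ and spend their whole credit on $a$. The other half are at $t$ and spend it on $b$. Every voter has expected cost $1$, while $\SC(i^*)=t$.

A voter at $-t$ has gains $g(a)=t$, $g(b)=-t$, and $g(i^*)=1-t$. If she switches to a ballot $y$, her cost decreases by a positive multiple of
\[
(1-t)\,y_{i^*}^2+t\Bigl(\frac n2-1+y_a\Bigr)^2-t\Bigl(\frac n2+y_b\Bigr)^2 .
\]
Using $y_{i^*}^2\le1-y_a^2$ and $y_b\ge0$, this is at most
\[
(1-y_a)\bigl(1+y_a-t(n-1+y_a)\bigr)\le(1-y_a)\bigl(2-t(n-1)\bigr)=0 .
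\]
The voters at $t$ are symmetric. So the profile is an equilibrium, and its distortion is $1/t=(n-1)/2$.
\end{proof}

\end{document}
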